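# Belief Networks with Small Variances Admit Polynomial-Time Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probabilities stored in a belief network are uncertain, each inferred probability has a variance. Large networks therefore face two difficulties: these variances may be large, and inference is NP-hard. In this paper the two are shown to be connected. Suppose that the number of parents is bounded and that the stored distributions are Dirichlet, with parameters which are at least 1 and have bounded sum. If, for every event and every instantiation, the variance stays below a fixed fraction of its largest possible value, then Gibbs sampling converges in polynomial time. No further assumption is made on the graph or on the amount of evidence. In the other direction, a Gibbs sampler which relaxes in a bounded number of sweeps forces small variances. Furthermore, variances which are uniformly bounded away from their maximum must decrease in inverse proportion to the confidence in the stored probabilities. Finally, the exact threshold is obtained at which variances can become large as evidence is propagated up a tree.

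## 1 INTRODUCTION

A belief network specifies a joint distribution by storing, at each node of a DAG, a table of conditional probabilities given the node's parents. Its main use is to infer the probability of an event after some nodes have been instantiated. Cooper [1990] showed that this is NP-hard, and Dagum and Luby [1993] showed the same for approximation. Hardness persists when degrees are bounded and no stored probability is near 0 or 1, since such networks include the Ising models of Sly and Sun [2014]. The Gibbs sampler of Pearl [1987], analyzed by Chavez and Cooper [1990], can thus need exponential time. The algorithm of Dagum and Luby [1997] handles networks without extreme probabilities, but its time bound is exponential in the number of instantiated nodes.

A separate line of work asks whether the inferred probabilities deserve to be trusted. Neapolitan and Kenevan [1991] placed independent distributions on the stored probabilities and studied the resulting variances. They left open the cases of arbitrary graphs and of more than two alternatives. They also asked whether variances grow when evidence travels upward. Van Allen et al. [2008] and Hooper et al. [2009] approximated the variances for a fixed network as the sample size tends to infinity, and Nakamura et al. [2026] computed variances of marginal probabilities by knowledge compilation. These works do not determine what happens when the confidence in each table is fixed and the network grows.

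The main theorem, at the end of Section 4, joins the two lines of work. An inferred probability with mean $q$ has variance at most $q(1-q)$. The theorem states that, if the variance is always at most $(1-\gamma)q(1-q)$, then the Gibbs sampler converges in polynomial time. Here $\gamma>0$ may be as small as we please, and the exponent depends only on $\gamma$, the number of parents, and the confidence in the tables. Thus a family of such networks can be hard only if, at every fixed level of confidence, some of its answers have nearly maximal variance. The hypothesis concerns all events, not just values of single nodes. Section 4 also gives a subexponential bound from local events alone, and a version which needs the hypothesis only for typical evidence.

Section 3 gives conditions under which the variances are small. In particular, it answers the question about upward propagation. In a tree with branching $b$ and arcs of strength $\tau$, the threshold is $b\tau^2=1$. Throughout, variances are taken under the exact posterior distribution, which is never replaced by the prior.

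The closest earlier result is the spectral independence theorem of Anari, Liu and Oveis Gharan [2020], which builds on Alev and Lau [2020]. It derives rapid convergence from a bound on the covariance matrix of the nodes under every instantiation. We use its method of instantiating nodes in random order, as presented by Chen and Eldan [2022]. However, small variances at an instantiation do not bound that matrix. The new step, Lemma 6, estimates the effect of instantiating a node by using the variances both before and after it is instantiated. The passage to typical evidence follows Huang et al. [2024]. A different connection between statistical accuracy and rapid convergence, for score matching estimators, is due to Koehler et al. [2023].

## 2 PRELIMINARY ASSUMPTIONS

The network has $n\ge2$ nodes, each with finitely many alternatives, and at least two. A *row* $r$ of node $v$ is a combination of values of the parents of $v$. The row stores a probability vector $\theta_r$. These vectors are independent, and $\theta_r$ is Dirichlet with parameters $m_rp_r(k)$, where $p_r$ is its mean. As in Neapolitan and Kenevan [1991], all parameters are at least 1. We write

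$$\alpha=\min m_rp_r(k),\qquad M=\max m_r,\qquad \varepsilon=\min p_r(k)\ge 1/M .$$

Each node has at most $d$ parents and at most $D$ children.

Let $X$ be a case drawn from the network with tables $\theta$. Its unconditional distribution is that of the network with tables $p$, and inference is performed in that network. An *instantiation* $e$ fixes the values of a set of nodes. A subscript $e$ denotes conditioning on it.

For a function $f$ of $X$, such as a utility or the indicator of an event, the inferred value is $Q_f=E(f\mid\theta,e)$. The variance of interest is $\operatorname{Var}_eQ_f$. The ratio $\operatorname{Var}_eQ_f/\operatorname{Var}_ef$ lies in $[0,1]$ and will be called the *relative variance*. We say that $e$ is *$\gamma$-reliable* if, for every event $H$,

$$\operatorname{Var}_e P(H\mid\theta,e)\le(1-\gamma)\,P(H\mid e)\,(1-P(H\mid e)).$$

Write the largest relative variance over all $f$ as $1/(s(e)+1)$, with $s(e)=\infty$ if every node is instantiated. Thus $s(e)$ is the equivalent sample size of the least certain answer. The largest relative variance is the squared maximal correlation of $X$ and $\theta$ given $e$, which is symmetric in $X$ and $\theta$. Hence $s(e)$ is the largest number such that, for all bounded functions $g$ of $\theta$,

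$$s(e)\operatorname{Var}_eE(g\mid X)\le E_e\operatorname{Var}(g\mid X).\tag{1}$$

Given $X$, the rows remain independent. If $X$ uses row $r$ of node $v$, the parameter of the alternative $X_v$ in that row increases by 1. The other rows of $v$ are unchanged. Equivalently, the table of $v$ has density $L_v(X)=\theta_r(X_v)/p_r(X_v)$ relative to its prior. Define

$$T_{rk}=1\{X\text{ uses }r\}\,\bigl(1\{X_v=k\}-p_r(k)\bigr),\qquad Z_{rk}=(m_r+1)(\theta_r(k)-p_r(k)).$$

The formulas for Dirichlet moments give, for any vector $a$,

$$E(Z_r\mid X)=T_r,\qquad \operatorname{Var}(\langle a,Z_r\rangle\mid X)\le(m_r+1)\sum_kE(\theta_r(k)\mid X)\,a_k^2 .\tag{2}$$

With no evidence the variances are always small. Indeed, draw an alternative $Y_r$ from each $\theta_r$. Then $X$ can be generated as a function of $Y$, and each pair $(Y_r,\theta_r)$ has squared maximal correlation $1/(m_r+1)$. Witsenhausen [1975] showed that the maximal correlation of a collection of independent pairs is the largest of the individual ones. Therefore $s(\emptyset)\ge\min m_r$ in every network.

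This bound replaces Theorem 4 of Neapolitan and Kenevan [1991], which bounds a node's prior variance by the largest variance in its own table and is incorrect as stated. If a binary root has a uniformly distributed probability and its child has rows Beta$(19,1)$ and Beta$(1,19)$, then both rows have variance below $.003$. Yet the probability of the child has variance at least $(.9)^2/12>.06$.

The following form of Cheeger's inequality (see Lawler and Sokal [1988]) shows that events control all functions.

**Lemma 1** *If $e$ is $\gamma$-reliable, then $s(e)\ge\gamma^2/8$.*

**Proof** Let $X'$ be a conditionally independent copy of $X$ given $\theta$ and $e$. If $q=P_e(H)\le1/2$, then $P_e(X\in H,X'\notin H)\ge\gamma q(1-q)\ge\gamma q/2$.

Let $f$ have median 0, and let $G$ be its positive or negative part. Integrating over the level sets of $G^2$ gives

$$\gamma E_eG^2\le E_e|G(X)^2-G(X')^2|\le2\sqrt{E_eG^2\;E_e(G(X)-G(X'))^2}.$$

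Thus $\gamma^2E_eG^2\le4E_e(G(X)-G(X'))^2$. Adding the two parts,

$$\gamma^2\operatorname{Var}_ef\le4E_e(f(X)-f(X'))^2=8(\operatorname{Var}_ef-\operatorname{Var}_eQ_f).$$

So every relative variance is at most $1-\gamma^2/8$, which proves the lemma. □

## 3 BOUNDING THE VARIANCES IN INFERRED PROBABILITIES

We first show that confidence in the answers grows at least linearly with confidence in the tables. Klartag and Ordentlich [2024] obtained related bounds for Gaussian noise.

**Theorem 1** *If all the Dirichlet parameters are multiplied by $c\ge3$, then, for every network and every $e$, the value of $s(e)$ is multiplied by at least $(c-1)/2$.*

**Proof** Let $\theta'$ be the new tables. The distribution of $X$ is unchanged. Put $y_r(k)=\theta'_r(k)/p_r(k)-1$. Given $X$, the row $\theta'_r$ has density $\ell_r=1+\langle T_r,y_r\rangle$ relative to its prior. For a bounded function $g$ of $\theta'$, let

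$$F(t)=E\Bigl(g(\theta')\prod_r(1+\langle t_r,y_r\rangle)\Bigr),$$

where the expectation is under the prior. Then $F(T)=E(g\mid X)$. Since $F$ is affine in each $t_r$, (2) shows that $G=F(Z)$, a function of the old tables, has the same conditional mean. By (1), it suffices to prove

$$\operatorname{Var}(G\mid X)\le\frac2{c-1}\operatorname{Var}(g\mid X).\tag{3}$$

Fix $X$. The map from $g$ to $G$ is the tensor product of the operators

$$\phi\mapsto E(\phi\mid X)+\langle Z_r-T_r,a\rangle,\qquad a=E(\phi\,y_r/\ell_r\mid X),$$

which take functions of $\theta'_r$ to functions of $\theta_r$. Each of these fixes constants and preserves conditional means. Since $2/(c-1)\le1$, it is enough to prove (3) for a single row.

Drop the subscript $r$, and let $\phi$ have conditional mean 0 and conditional variance 1. Put $\|a\|^2=\sum p(k)a_k^2$, and note that $\sum p(k)a_k=0$. Because the parameters are at least 1, (2) bounds the variance of the image of $\phi$ by $2m\|a\|^2$. By the Cauchy–Schwarz inequality,

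$$\|a\|^4=\bigl(E(\phi\,\langle a,\theta'\rangle/\ell\mid X)\bigr)^2\le E\bigl(\langle a,\theta'\rangle^2/\ell\bigr),$$

where the last expectation is under the prior.

If the row is unused, this expectation is $\|a\|^2/(cm+1)$. If it is used with value $j$, then dividing by $\ell$ lowers the $j$th parameter by 1, and the expectation is

$$\frac{p(j)(cm-1)}{cmp(j)-1}\cdot\frac{\|a\|^2}{cm-1}\le\frac{\|a\|^2}{(c-1)m}.$$

In both cases $2m\|a\|^2\le2/(c-1)$. □

Lemma 1 and Theorem 1 leave two possibilities for any family of networks and instantiations, as the parameters are scaled by $c$. Either all relative variances are uniformly $O(1/c)$, or, for every $c$, there are events whose relative variances come arbitrarily close to 1.

In the rest of this section it is assumed that $\alpha>1$.

**Lemma 2** *For any node $v$ and cases $x,x'$, let $L=L_v(x)$ and $L'=L_v(x')$. Then, under the prior,*

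$$E(L'^2/L)\le\frac{\alpha+1}{\alpha-1},\qquad \bigl(E\sqrt{LL'}\bigr)^2\ge1-\frac2{\alpha+1}.$$

**Proof** Suppose $L\ne L'$, and let $a,a'$ be the Dirichlet parameters of the two entries involved. Then $E(L'^2/L)\le\frac{a'+1}{a'}\cdot\frac a{a-1}$, with equality when the entries are in the same row. The second bound follows from Hölder's inequality, $1=EL'\le(E\sqrt{LL'})^{2/3}(E(L'^2/L))^{1/3}$. □

**Lemma 3** *Let $A$ take finitely many values. Let the densities $L_a$ of an observation $O$ given $A=a$ satisfy $(\int\sqrt{L_aL_b})^2\ge1-\omega$ for all $a,b$. If $O'$ is independent of $O$ given $A$, then for every $\phi$*

$$E\operatorname{Var}(\phi(A)\mid O,O')\ge(1-\omega)\,E\operatorname{Var}(\phi(A)\mid O').$$

**Proof** Condition on $O'$, and let $\nu$ be the resulting distribution of $A$. The expected variance given $O$ is

$$\frac12\sum_{a,b}\nu_a\nu_b(\phi(a)-\phi(b))^2\int\frac{L_aL_b}{\sum_i\nu_iL_i}.$$

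Each integral is at least $1-\omega$ by the Cauchy–Schwarz inequality. □

### 3.1 THE CASE OF TREES

For an arc of a tree, let $\Gamma$ be the largest value of $p(k\mid i)p(l\mid j)/\bigl(p(l\mid i)p(k\mid j)\bigr)$ in its table. The *strength* of the arc is $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. For example, the strength is $\tau$ if a binary node agrees with its parent with probability $(1+\tau)/2$.

The threshold below is that of Kesten and Stigum [1966]. The arguments adapt methods from the study of broadcasting on trees; see Evans et al. [2000], Janson and Mossel [2004], and Polyanskiy and Wu [2017].

**Theorem 2** *Let the network be a tree in which each node has at most $\Delta$ neighbors and each arc has strength at most $\tau<1$. Let $o$ be an uninstantiated node. Suppose each uninstantiated node has at most $b$ uninstantiated neighbors which are farther from $o$. Put $\omega_0=2(\Delta+1)/(\alpha+1)$. Then the relative variance of any function of $X_o$ is at most*

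$$\frac{\omega_0}{1-b\tau^2}\quad\text{if } b\tau^2<1,\qquad\qquad 2\sqrt{\omega_0}\quad\text{if } b\tau^2=1 .$$

**Proof** Hang the tree from $o$. Attach each table to its arc, and attach the table of the original root to that node. Let $O_w$ be the tables attached within the subtree at $w$.

Keep the conditional distribution of $O_w$ given $X_w$ and $e$, but allow $X_w$ any distribution. Let $\rho_w$ be the supremum of $\operatorname{Var}E(\phi(X_w)\mid O_w)/\operatorname{Var}\phi(X_w)$ over these distributions and all $\phi$. Put $\rho_w=0$ if $w$ is instantiated. We must bound $\rho_o$.

Let $u$ be a son of an uninstantiated node $w$. Consider the distributions of $X_u$ given $e$ and two different values of $X_w$. The square root $Y$ of their likelihood ratio lies in an interval $[y,y\sqrt\Gamma]$, and $EY^2=1$. Taking expectations in $(Y-y)(y\sqrt\Gamma-Y)\ge0$ gives

$$(EY)^2\ge\frac{4\sqrt\Gamma}{(1+\sqrt\Gamma)^2}\ge1-\tau^2 .$$

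By Lemma 3, $X_u$ explains at most a fraction $\tau^2$ of the variance of $\phi(X_w)$. Hence $O_u$ explains at most a fraction $\tau^2\rho_u$. By Lemmas 2 and 3, observing in addition the table on the arc between $w$ and $u$ multiplies the remaining variance by at least $1-2/(\alpha+1)$. The same holds for a table attached to $w$ itself.

These bounds hold for every distribution of $X_w$, and the branches are independent given $X_w$. We may therefore apply them in succession, obtaining

$$1-\rho_w\ge\prod_u(1-\tau^2\rho_u)-\omega_0 .\tag{4}$$

Thus $\rho_w\le\omega_0+\tau^2\sum_u\rho_u$, and the first bound follows by induction from the leaves.

For the second bound, $b\ge2$, and we may assume that $z=2\sqrt{\omega_0}\le1$. If every $\rho_u\le z$, then the product in (4) is at least $(1-z/b)^b\ge(1-z/2)^2=1-z+\omega_0$. Hence $\rho_w\le z$. □

If only one node is instantiated and $o$ is its ancestor, all nodes off the path from the root to that node can be deleted. Then (4) gives the bound $12/((\alpha+1)(1-\tau^2))$, however far up $o$ lies. With many instantiated nodes the situation changes at the threshold.

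**Theorem 3** *Let $b\ge2$, $0<\tau<1$, and $m>2/(1-\tau)$. There are trees as in Theorem 2, with binary nodes, $\Delta=b+3$, and every $m_r=m$, for which the following hold. If $b\tau^2=1$, the relative variance at the root is at least $(1-\tau)/(5\sqrt{m+1})$. If $b\tau^2>1$, it is at least $1-1/(b\tau^2)-o(1)$ as the depth grows, whatever the value of $m$.*

**Proof** Take a complete $b$-ary tree of depth $h$ with alternatives $\pm1$. The root $o$ has mean probabilities $1/2$, and every other node agrees with its parent with mean probability $(1+\tau)/2$. Give each node $w$ two more children of the same kind, and instantiate them to $+1$ and $-1$. Their likelihoods cancel, so $E_eX_w=0$, and two uninstantiated nodes at distance $l$ have correlation $\tau^l$.

Let $r$ be the row $X_w=+1$ of the child instantiated to $+1$, and let $U_w=4Z_{r,+1}/(1-\tau)$. By (2), the $U_w$ are independent given $X$, with means $X_w+1$ and variances at most $\sigma^2=4(m+1)/(1-\tau)^2$.

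Let $Y_i$ be $\tau^i$ times the sum of the $U_w$ at depth $i$, and put $\kappa=b\tau^2$. Then

$$\operatorname{Cov}_e(X_o,Y_i)=\kappa^i,\qquad \operatorname{Var}(Y_i\mid X)\le\kappa^i\sigma^2,\qquad \operatorname{Var}_eE(Y_i\mid X)\le\kappa^i\sum_{l=0}^i\kappa^l .$$

For any function $Y$ of $\theta$, the relative variance at the root is at least $\operatorname{Cov}_e(X_o,Y)^2/\operatorname{Var}_eY$. If $\kappa>1$, take $Y=Y_h$ and let $h$ grow. If $\kappa=1$, take $Y=Y_0+\dots+Y_{h-1}$. This gives $h/(\sigma^2+h^2)$, which is at least $2/(5\sigma)$ for $h=\lceil\sigma\rceil$. □

### 3.2 THE CASE OF ARBITRARY BELIEF NETWORKS

One step of the Gibbs sampler chooses an uninstantiated node $j$ at random and redraws it given the values $X_{-j}$ of all other nodes. Let $R(e)$ be the least number such that, for every $f$,

$$\operatorname{Var}_ef\le R(e)\sum_{j\text{ uninstantiated}}E_e\operatorname{Var}(f\mid X_{-j}).$$

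This is the relaxation time, measured in sweeps. The transition operator is an average of orthogonal projections, and every case consistent with $e$ has conditional probability at least $\varepsilon^n$. So, from any such case, the total variation distance to $P_e$ after $t$ steps is at most

$$\varepsilon^{-n/2}\exp\bigl(-t/(nR(e))\bigr).\tag{5}$$

Anari et al. [2024] showed that bounded relaxation time implies spectral independence. The next theorem is the corresponding statement for variances.

**Theorem 4** *Let $\zeta=\left(\frac{\alpha+1}{\alpha-1}\right)^{D+1}-1$. Then $s(e)\ge2/((d+1)\zeta R(e))$. In particular, for bounded degree and $\alpha\ge2$, every relative variance is $O(R(e)/\alpha)$.*

**Proof** Let $g$ be a bounded function of $\theta$, and let $h(x)=E(g\mid X=x)$. Suppose $x$ and $x'$ differ only at $j$. The likelihood ratio of $\theta$ under $x'$ and $x$ depends only on the set $B_j$ of tables of $j$ and its children. By Lemma 2, its variance under $x$ is at most $\zeta$. Hence

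$$(h(x')-h(x))^2\le\zeta\operatorname{Var}_xE_x(g\mid B_j).$$

Given $x$ the tables are independent, and each belongs to at most $d+1$ of the sets $B_j$. The Hoeffding decomposition of $g$ therefore gives $\sum_j\operatorname{Var}_xE_x(g\mid B_j)\le(d+1)\operatorname{Var}_xg$.

Now $E_e\operatorname{Var}(h\mid X_{-j})$ is half the expected squared change in $h$ when $j$ is redrawn. Thus $\operatorname{Var}_eh\le\frac12R(e)(d+1)\zeta\,E_e\operatorname{Var}(g\mid X)$, and (1) completes the proof. □

## 4 OBTAINING EFFICIENT INFERENCE FROM SMALL VARIANCES

Call an instantiation *$\lambda$-regular* if the covariance matrix of $T$ given that instantiation has no eigenvalue above $\lambda$. We always take $\lambda\ge1$. For a fixed function $f$, put

$$A_j(e)=\sum_{r\text{ a row of }j}\ \sum_k\operatorname{Cov}_e(f,T_{rk})^2 .$$

If $e$ is $\lambda$-regular, the Cauchy–Schwarz inequality gives

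$$\sum_jA_j(e)\le\lambda\operatorname{Var}_ef.\tag{6}$$

It is essential that this sum includes the instantiated nodes.

**Lemma 4** *A $\gamma$-reliable instantiation is $\lambda$-regular with $\lambda=8(M+1)/\gamma^2$.*

**Proof** For a unit vector $a$, apply (1) to $g=\langle a,Z\rangle$. By (2), $s(e)\operatorname{Var}_e\langle a,T\rangle\le M+1$. Now use Lemma 1. □

Regularity of $e$ does not bound the covariance matrix of the nodes given $e$. The empty instantiation is reliable in every network. Yet, in the tree of Theorem 3 with no evidence, that matrix has an eigenvalue of at least $(b\tau^2)^h$.

The next lemma shows that a bound on the number of children need not be assumed.

**Lemma 5** *If every instantiation is $\lambda$-regular, then no node has more than $\lambda/\varepsilon^5$ children.*

**Proof** Fix a node $v$. Assign values to all other nodes, parents before children, while maintaining a weight for each alternative of $v$. The weights begin as the probabilities of $v$ given its assigned parents. When a child $j$ of $v$ receives the value $x_j$, the weight of $k$ is multiplied by the probability of $x_j$ given $X_v=k$ and the other parents of $j$. Nodes which are not children of $v$ receive arbitrary values.

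We keep the second largest weight at least $\varepsilon$ times the largest. This holds initially. At a child $j$, let $k$ and $l$ have the largest and second largest weights. Choose $x_j$ to be at least as probable under $l$ as under $k$. If $k$ remains largest, the ratio of the weight of $l$ to that of $k$ has not fallen. Otherwise, the new weight of $k$ is at least $\varepsilon$ times the old maximum, and hence at least $\varepsilon$ times the new maximum.

Under the final instantiation $e$, the distribution of $X_v$ is proportional to the weights. There are at most $1/\varepsilon$ alternatives, so the indicator $f$ of the most probable one has $\operatorname{Var}_ef\ge\varepsilon^3$.

For each child $j$, let $r$ be the row selected by that alternative. Given $e$, we have $T_{rx_j}=(1-p_r(x_j))f$. Therefore $A_j(e)\ge\varepsilon^2(\operatorname{Var}_ef)^2\ge\varepsilon^5\operatorname{Var}_ef$, and (6) proves the lemma. □

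Put $\beta=\varepsilon^{D+1}$. Given all other nodes, each alternative of a node has probability at least $\beta$. Hence, under any instantiation, each assignment to $t$ uninstantiated nodes has probability at least $\beta^t$. Put $C_0=(\beta^{d+1}\varepsilon^2)^{-2}$.

**Lemma 6** *If $j$ is not instantiated by $e$, then*

$$\operatorname{Var}_eE_e(f\mid X_j)\le C_0\Bigl(A_j(e)+\sum_kP_e(X_j=k)\,A_j(e,X_j=k)\Bigr).$$

**Proof** We may assume that $E_ef=0$. Fix a row $r$ of $j$ which is compatible with $e$, and let $I$ be the indicator that it is used. Define

$$\begin{aligned}\phi(k)&=E_e(f\mid X_j=k),&\pi(k)&=P_e(I=1,X_j=k),\\ a(k)&=\operatorname{Cov}_e(f,T_{rk}),&c(k)&=P_e(X_j=k)\operatorname{Cov}_e(f,I\mid X_j=k).\end{aligned}$$

From the definition of $T_{rk}$, we have $a(k)=\pi(k)\phi(k)+c(k)-p_r(k)E_e(fI)$. That is,

$$\frac{\pi(k)\phi(k)}{p_r(k)}=\frac{a(k)-c(k)}{p_r(k)}+E_e(fI).\tag{7}$$

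Suppose $\phi$ is not constant, and let $k$ maximize it and $l$ minimize it. Since $\phi$ has mean 0, $\phi(k)\ge0\ge\phi(l)$. Subtract (7) for $l$ from (7) for $k$, so that the last term cancels. Using $\pi\ge\beta^{d+1}$ and $\varepsilon\le p_r\le1$, we obtain

$$\beta^{d+1}(\phi(k)-\phi(l))\le\varepsilon^{-1}\bigl(|a(k)|+|a(l)|+|c(k)|+|c(l)|\bigr).$$

A variance is at most a quarter of the squared range, so

$$\operatorname{Var}_e\phi(X_j)\le(\beta^{d+1}\varepsilon)^{-2}\sum_i\bigl(a(i)^2+c(i)^2\bigr).$$

Clearly $\sum_ia(i)^2\le A_j(e)$. Once $X_j$ is instantiated to $i$, we have $T_{ri}=(1-p_r(i))I$, and $1-p_r(i)\ge\varepsilon$. Hence $c(i)^2\le\varepsilon^{-2}P_e(X_j=i)A_j(e,X_j=i)$, which proves the lemma. □

**Lemma 7** *If $e$ leaves $t$ nodes uninstantiated, then $R(e)\le t\beta^{-t-1}$.*

**Proof** Let $S$ be the sum of $(f(x)-f(y))^2$ over unordered pairs of cases which are consistent with $e$ and differ at one node. Any two consistent cases are joined by a path of at most $t$ such pairs, so $\operatorname{Var}_ef\le tS$. Each pair has weight at least $\beta^{t+1}$ in $\sum_jE_e\operatorname{Var}(f\mid X_{-j})$. □

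**Lemma 8** *Let $W$ be a set of nodes. Let $\mu$ be the distribution of $X$, either unconditionally or given an instantiation of $W$. Suppose that, for every $W'\supseteq W$, the instantiation $X_{W'}$ is $\lambda$-regular with $\mu$-probability at least $1-\eta$. Put*

$$K=\min(n,\lceil C_0\lambda\rceil),\qquad R_0=K\beta^{-K-1}\binom nK^2 .$$

*Then, for every $f$,*

$$E_\mu\operatorname{Var}(f\mid X_W)\le R_0\Bigl(\sum_{j\notin W}E_\mu\operatorname{Var}(f\mid X_{-j})+2n\eta\max f^2\Bigr).$$

*In particular, if every instantiation is $\lambda$-regular, then $R(e)\le R_0$ for all $e$.*

**Proof** Let $N=n-|W|$. If $N\le K$, use Lemma 7. Otherwise $K\ge C_0\lambda$. Order the nodes outside $W$ uniformly at random, independently of $X$, and let $W_i$ consist of $W$ and the first $i$ of them. Put

$$v_i=E_\mu\operatorname{Var}(f\mid X_{W_i})+2n\eta\max f^2,$$

where expectations now include the random order.

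Since $\sum_{r,k}T_{rk}^2\le2n$, every instantiation satisfies $\sum_jA_j\le2n\max f^2$. Together with (6), this gives

$$E_\mu\sum_jA_j(X_{W_i})\le\lambda v_i.\tag{8}$$

Let $j$ be node number $i+1$ in the order. By the law of total variance and Lemma 6,

$$v_i-v_{i+1}\le C_0\bigl(E_\mu A_j(X_{W_i})+E_\mu A_j(X_{W_{i+1}})\bigr).$$

Given the set $W_i$, the node $j$ is uniform among $N-i$ nodes. Given the set $W_{i+1}$, it is uniform among $i+1$ nodes. Applying (8) to each term,

$$v_i-v_{i+1}\le\frac K{N-i}\,v_i+\frac K{i+1}\,v_{i+1}.$$

For $i<N-K$ this can be solved for $v_i$. Therefore

$$v_0\le v_{N-K}\prod_{i=0}^{N-K-1}\frac{N-i}{N-i-K}\cdot\frac{i+1+K}{i+1}=\binom NK^2v_{N-K}.$$

Only $K$ nodes lie outside $W_{N-K}$, so Lemma 7 bounds $v_{N-K}$ as required. □

We can now obtain three theorems. The first needs only *family events*, which specify the values of one node and its parents.

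**Theorem 5** *Fix $d$, $D$, and $\varepsilon$. If, under every instantiation, the inferred probability of every family event has variance at most $v$, then for all $e$*

$$R(e)\le\exp\Bigl(O\bigl((1+nv+\sqrt{nvM})\log n\bigr)\Bigr).$$

*In particular, if $M=O(\sqrt n)$ and $v=O(1/\sqrt n)$, the Gibbs sampler converges in $\exp(O(\sqrt n\log n))$ steps.*

**Proof** There are $O(n)$ variables $T_{rk}$, and each is a bounded linear combination of boundedly many indicators of family events. Hence $V=\sum_{r,k}\operatorname{Var}_eE_e(T_{rk}\mid\theta)=O(nv)$.

Let $\lambda_1$ be the largest eigenvalue of $\operatorname{Cov}_eT$, with unit eigenvector $a$. By (2),

$$\lambda_1a=\operatorname{Cov}_e(T,\langle a,Z\rangle)=\operatorname{Cov}_e(E_e(T\mid\theta),\langle a,Z\rangle),$$

and $\operatorname{Var}_e\langle a,Z\rangle\le\lambda_1+M+1$. Thus $\lambda_1^2\le V(\lambda_1+M+1)$, so $\lambda_1\le V+\sqrt{V(M+1)}$. Now apply Lemma 8 and (5). □

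The second theorem allows large variances under improbable evidence. It concerns the following algorithm. Draw a case from the network with no evidence. Then enter the observed values one at a time, and after each one run the Gibbs sampler with the values entered so far held fixed.

**Theorem 6** *For fixed $d,D,M,\gamma$ there is a constant $C$ with the following property. Suppose that, for every set $W$, the instantiation $X_W$ is $\gamma$-reliable with probability at least $1-\eta$. Then, for every $W$ and $0<\delta<1$, the algorithm can be run in $n^C\log(2/\delta)$ steps with total variation error, averaged over $X_W$, at most $\delta+n^C\sqrt\eta$.*

**Proof** By Lemma 4, Lemma 8 applies with $R_0\le n^{O(1)}$. Each stage of the algorithm is a Markov transition, so the errors of the stages at most add. Consider the stage which adds node $w$ to the set $U$ already entered, and suppose it starts from the correct distribution.

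After $w$ is overwritten, the density relative to the new target distribution is

$$f(x)=\frac{P(x_w\mid x_U)}{P(x_w\mid x_{-w})}\le\frac1\beta .$$

If no nodes remain free, there is no error. Otherwise, let $G$ be the transition operator with $U\cup\{w\}$ held fixed, and let $V(f)=E\operatorname{Var}(f\mid X_{U\cup\{w\}})$. Since $G$ is an average of orthogonal projections in $L^2(P)$, Lemma 8 gives

$$V(f)-V(Gf)=\langle f,(1-G^2)f\rangle\ge\langle f,(1-G)f\rangle\ge\frac{V(f)}{nR_0}-\frac{2\eta}{\beta^2}.$$

The operator $G$ does not increase $\max|f|$, so this can be iterated:

$$V(G^tf)\le\beta^{-2}\bigl(\exp(-t/(nR_0))+2nR_0\eta\bigr).$$

The density after $t$ steps is $G^tf$, so the average error of the stage is at most $\frac12\sqrt{V(G^tf)}$. Summing over at most $n$ stages proves the theorem. □

**Theorem 7 (Main Theorem)** *For every $d$, $M$, and $\gamma>0$ there is a constant $C$ with the following property. Let a belief network have $n$ nodes, each with at most $d$ parents. Let its rows be independent and Dirichlet, with parameters at least 1 which sum to at most $M$ in each row. Suppose that, for every instantiation $e$ and every event $H$,*

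$$\operatorname{Var}_eP(H\mid\theta,e)\le(1-\gamma)\,P(H\mid e)\,(1-P(H\mid e)).$$

*Then, for every $e$ and $0<\delta<1$, the Gibbs sampler started at any case consistent with $e$ is within total variation distance $\delta$ of $P(\cdot\mid e)$ after $n^C\log(2/\delta)$ steps.*

**Proof** By Lemma 4, every instantiation is $\lambda$-regular with $\lambda=8(M+1)/\gamma^2$. Since $\varepsilon\ge1/M$, Lemma 5 shows that no node has more than $\lambda M^5$ children. Therefore $1/\beta$, $C_0$, and $K$ are bounded in terms of $d$, $M$, and $\gamma$. Lemma 8 gives $R(e)\le K\beta^{-K-1}n^{2K}$, and (5) completes the proof. □

Consequently, inferred probabilities in such a network can be estimated to any inverse polynomial additive error in randomized polynomial time. The probability of the evidence can be estimated to the same relative error, since it is a product of at most $n$ inferred probabilities, each at least $\beta$.

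The time cannot be polynomial in both $n$ and $M$ unless NP = RP. Applying Lemmas 2 and 3 to the tables in turn shows that every relative variance in every network is at most $2n/(\alpha+1)$. So the hypothesis holds with $\gamma=1/2$ once $\alpha\ge4n$. On the other hand, Sly and Sun [2014] showed that, unless NP = RP, there is no polynomial-time randomized approximation scheme for the partition function of the antiferromagnetic Ising model on cubic graphs at a sufficiently low fixed temperature. Up to a known factor, that function is the probability of the evidence in a network with one root for each vertex and one instantiated child for each edge.

## 5 FUTURE RESEARCH

Three questions remain. First, Theorems 4 and 7 do not form an exact equivalence. Bounded relaxation time gives small variances, whereas small variances give only polynomial relaxation time. It is not known here whether the hypothesis of Theorem 7 implies spectral independence. The exponent obtained is also large, although it is linear in $M/\gamma^2$ when the degrees and $\varepsilon$ are fixed.

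Second, users most often inspect the variances of single nodes and families. It should be determined whether the subexponential bound in Theorem 5 can be made polynomial.

Third, the results exclude tables containing exact zeros. The Gibbs sampler need not converge at all in such networks, so an extension to them would require a different algorithm.

## References

Alev, V. L., and Lau, L. C. [2020]. Improved analysis of higher order random walks and applications. *STOC*.

Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. [2024]. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*; arXiv:2307.10466.

Anari, N., Liu, K., and Oveis Gharan, S. [2020]. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

Chavez, R. M., and Cooper, G. F. [1990]. A randomized approximation algorithm for probabilistic inference on Bayesian belief networks. *Networks* 20.

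Chen, Y., and Eldan, R. [2022]. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

Cooper, G. F. [1990]. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence* 42.

Dagum, P., and Luby, M. [1993]. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.

Dagum, P., and Luby, M. [1997]. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence* 93.

Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. [2000]. Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10.

Hooper, P., Abbasi-Yadkori, Y., Greiner, R., and Hoehn, B. [2009]. Improved mean and variance approximations for belief net responses via network doubling. *UAI*; arXiv:1205.2642.

Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. [2024]. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

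Janson, S., and Mossel, E. [2004]. Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability* 32.

Kesten, H., and Stigum, B. P. [1966]. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics* 37.

Klartag, B., and Ordentlich, O. [2024]. The strong data processing inequality under the heat flow. arXiv:2406.03427.

Koehler, F., Heckett, A., and Risteski, A. [2023]. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Lawler, G. F., and Sokal, A. D. [1988]. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Transactions of the AMS* 309.

Nakamura, K., Nishino, M., and Yasuda, N. [2026]. Variance computation for weighted model counting with knowledge compilation approach. arXiv:2601.03523.

Neapolitan, R. E., and Kenevan, J. R. [1991]. Investigation of variances in belief networks. *UAI*; arXiv:1303.5733.

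Pearl, J. [1987]. Evidential reasoning using stochastic simulation of causal models. *Artificial Intelligence* 32.

Polyanskiy, Y., and Wu, Y. [2017]. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer.

Sly, A., and Sun, N. [2014]. Counting in two-spin models on $d$-regular graphs. *Annals of Probability* 42.

Van Allen, T., Singh, A., Greiner, R., and Hooper, P. [2008]. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence* 172.

Witsenhausen, H. S. [1975]. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.
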